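# Parametric S-matrix fluctuations in the unitary Wegner orbital model in two and more dimensions

Claude

*Autonomous unpublished manuscript*

*We determine how the S-matrix of an extended disordered conductor fluctuates under a fixed perturbation. The conductor is the unitary Wegner orbital model in dimension $d\ge2$, with $N$ sites and between $N^{\epsilon}$ and $N^{1-\epsilon}$ sites per block. The perturbation is any Hermitian matrix with traceless diagonal blocks and polynomially large effective rank. For finitely many point contacts of arbitrary strength, we prove that the joint law of the S-matrices at finitely many parameter values and microscopically close bulk energies has the random-matrix limit. For extended, weakly coupled leads at the band centre, we prove Macêdo's formula for the autocorrelator. Both results follow from a criterion valid with and without time-reversal symmetry.*

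---

The amplitude for a wave to cross a chaotic cavity or a small disordered conductor changes erratically when an external parameter is varied. After one rescaling of the parameter, the statistics of these changes are believed to depend only on the symmetry of the system and on its contacts. This belief underlies the use of random matrices for microwave cavities, quantum dots and compound nuclei [1].

The usual calculation replaces the scatterer by a member of the Gaussian orthogonal or unitary ensemble (GOE, $\beta=1$, or GUE, $\beta=2$) [2]. Following the theory of closed systems [3], Macêdo [4] obtained in this way the parametric autocorrelator of two S-matrix elements for many weakly coupled channels. Later supersymmetry calculations treated the fidelity amplitude [5], varying couplings and local perturbations [6], and invariant non-Gaussian ensembles [7]. Macêdo also noted that his formula follows for a diffusive sample if only the spatially constant mode of the $\sigma$-model is kept. That reduction comes with no error estimate.

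Rigorous work has followed two lines. For mean-field Wigner matrices, eigenvector components and diagonal matrix elements are asymptotically Gaussian [8], and decorrelation under a perturbation is understood on scales above the level spacing [9]. For band matrices, which have a spatial structure, delocalization is known in one [10,11], two [12] and more [13] dimensions, and universality of the unperturbed levels has been established [10–12,14]. The resonances of open band matrices have been studied in the $\sigma$-model approximation [15]. These results do not give the parametric statistics of the S-matrix.

Here we obtain these statistics for a finite-range Hamiltonian, without a $\sigma$-model. The result extends Ref. 4 from one correlator to the whole joint law, from weak to arbitrary coupling, and from a structureless Gaussian matrix to a spatially extended sample.

Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix whose entries are centred and independent up to symmetry. We assume that $\mathbb E|H_{xy}|^p\le C_ps_{xy}^{p/2}$ for all $p$, where $s$ is symmetric and doubly stochastic, and $s_{xy}\le N^{-\nu}$ for a small fixed $\nu\in(0,1/5]$. For $x\ne y$ we assume $\mathbb E|H_{xy}|^2=s_{xy}$, and also $\mathbb EH_{xy}^2=0$ if $\beta=2$.

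The perturbation $V$ is deterministic and has the symmetry of $H$. Channels are attached to distinct sites $a$ with strengths $\kappa_a>0$, which form a diagonal matrix $\kappa$. The S-matrix [2,4] is
$$S_{ab}(z,U)=\delta_{ab}+2i\sqrt{\kappa_a\kappa_b}\,\big[(H+UV-z-i\kappa)^{-1}\big]_{ab}.\tag{1}$$

Fix $E\in(-2,2)$. Let $m(z)$ be the Stieltjes transform of the semicircle law, $m=m(E+i0)$ and $\rho=\operatorname{Im}m/\pi$. Put
$$G(z)=(H-z)^{-1},\qquad g=N^{-1}\operatorname{tr}G,\qquad R_\eta=|H-E-i\eta|^{-1/2}.$$
We write $\lambda_i,\psi_i$ for eigenvalues and eigenvectors, and $\|\cdot\|_p$ for Schatten norms. The notation $X\prec X'$ means that $\mathbb P(|X|>N^\epsilon X')\le N^{-D}$ for all $\epsilon,D>0$ and large $N$. Our criterion has three conditions.

**(A)** For each $\epsilon>0$, uniformly in $|\operatorname{Re}z-E|\le\nu$ and $N^{\epsilon-1}\le\operatorname{Im}z\le1$,
$$\max_{x,y}|G_{xy}(z)-m(z)\delta_{xy}|\prec(N\operatorname{Im}z)^{-\nu}.$$

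**(B)** Let $q_y$ be the maximum of $|N\sum_xs_{xy}\overline{\psi_i(x)}\psi_j(x)-\delta_{ij}|$ over levels within $N^{\nu-1}$ of $E$. Then $\max_y\mathbb P(q_y\ge N^{-\nu})\le N^{-\nu}$ for large $N$.

**(C)** There are constants $A_1\in\mathbb C$ and $A_2\in\mathbb R$ such that, for each rational $\epsilon\in(0,\nu]$, with $\eta=N^{\epsilon-1}$ and $G=G(E+i\eta)$,
$$\|R_\eta VR_\eta\|_2\prec1,\qquad\|R_\eta VR_\eta\|_4\prec(N\eta)^{-\nu},$$
$$|\operatorname{tr}GV|+|\operatorname{tr}GVGV-A_1|+|\operatorname{tr}GVG^*V-A_2|\prec(N\eta)^{-\nu}.$$

The limit is built from three independent objects. The first is the diagonal matrix $\mathsf L$ of the points $\ell_i$ of the GOE or GUE bulk process with density $\rho$. The second is an infinite GOE or GUE matrix $\mathcal V$ with unit off-diagonal variance. The third is an array $\xi_{ia}$ of standard real or complex Gaussians. With $[\,\cdot\,]_k$ denoting restriction to $|\ell_i|\le k$, define for $\operatorname{Im}\omega>0$
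$$\mathcal G(\omega,u)=\lim_{k\to\infty}[\mathsf L-\omega+u\mathcal V]_k^{-1},\qquad
\mathcal K(\omega,u)=\lim_{k\to\infty}\xi^*[\mathsf L-\omega+u\mathcal V]_k^{-1}\xi.\tag{2}$$
We shall see that these limits exist in probability, the first in Hilbert–Schmidt norm, and that $\mathcal K$ has boundary values at real $\omega$. For one channel and $u=0$, $\mathcal K$ is a random function of the kind studied in Ref. 16.

Our results are the following.

**Theorem 1.** *Assume (A)–(C), and set*
$$\sigma^2=\frac{A_2-\operatorname{Re}A_1}{2\pi^2\rho^2},\qquad\mu=\frac{\operatorname{Im}A_1}{2\pi\rho},\qquad z=E+\frac{\omega-\mu U^2}{N}.\tag{3}$$
*Keep the number $\Lambda$ of channels and their strengths fixed. Then, jointly in law for finitely many pairs $(\omega,U)$ with $\operatorname{Im}\omega\ge0$,*
$$S(z,U)\to\frac{1+i\mathsf K}{1-i\mathsf K},\qquad\mathsf K=\kappa^{1/2}\big[\operatorname{Re}m+\mathcal K(\omega,\sigma U)\big]\kappa^{1/2}.\tag{4}$$

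Since $\|S\|\le1$, correlators of every order converge, including those of cross sections and conductances. The mean square level velocity in (2), in units of the spacing, is $C_0=2\rho^2\sigma^2/\beta$. Thus the parameter is rescaled as in Refs. 3 and 4.

In the unitary Wegner orbital model, a $d$-dimensional torus of $N$ sites is divided into cubic blocks $B$ of $w$ sites. The matrix $H$ is complex Hermitian and Gaussian. Its variances are $s_{xy}=1/[(2d+1)w]$ if the blocks of $x$ and $y$ are equal or adjacent, and zero otherwise. Let $P_B$ be the projection on $B$ divided by $w$.

**Theorem 2.** *Fix $\epsilon_0>0$. Conditions (A)–(C) hold for some $\nu$, with $A_1=m^2$ and $A_2=1$, hence $\sigma=1$ and $\mu=-E/2$, in the following cases.*

*(a) $H$ is the unitary Wegner model with $d\ge2$ and $N^{\epsilon_0}\le w\le N^{1-\epsilon_0}$, and $V$ is any Hermitian matrix with*
$$\operatorname{tr}V^2=1,\qquad\|V\|\le N^{-\epsilon_0},\qquad\operatorname{tr}VP_B=0\ \text{ for all }B.\tag{5}$$

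*(b) $H$ satisfies (A) and (B), and $V=H'/\sqrt N$ for almost every realization of an independent copy $H'$.*

Case (b) contains the GOE and GUE, so (4) is the limit of the Gaussian model. It also contains the real and complex non-Gaussian band matrices of Ref. 11, in one dimension with bandwidth at least $N^{1/2+\epsilon_0}$.

For the regime of Ref. 4, attach leads $c=L,R$ to two disjoint nonempty unions of blocks, for instance two cross sections of the sample. Each of their sites carries one channel, $\kappa$ is constant on each block, and $T^c=4\sum_{a\in c}\kappa_a>0$ is fixed. The autocorrelator is
$$\chi(U)=\mathbb E\sum_{c\ne c'}\sum_{a\in c,\,b\in c'}S_{ab}(0,0)\,\overline{S_{ab}(0,U)}.$$
The sum in Ref. 4 must also be read with $c\ne c'$, because at $U=0$ the unrestricted sum is the number of channels.

**Theorem 3.** *In case (a), with $E=0$ and these leads,*
$$\lim_{N\to\infty}\chi(U)=xT\,I_2(x,y),\qquad
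I_2(x,y)=\int_1^\infty\!d\lambda_1\!\int_{-1}^1\!d\lambda_2\,\frac{\lambda_1+\lambda_2}{\lambda_1-\lambda_2}\,e^{-x(\lambda_1-\lambda_2)-y^2(\lambda_1^2-\lambda_2^2)},\tag{6}$$
*where $x=(T^L+T^R)/2$, $T=T^LT^R/(T^L+T^R)$ and $y^2=\pi^2C_0U^2/2=U^2/2$.*

This is Macêdo's formula for $\beta=2$, now for a sample with finite-range hopping.

Steps (I)–(VII) prove Theorem 1, and steps (VIII) and (IX) prove Theorems 2 and 3. We first add a small Gaussian matrix at negligible cost. The idea of using (B) for this purpose is due to Xu, Yang, Yau and Yin [14]. We then show that neighbouring eigenvectors can be rotated at random, a principle familiar from eigenstate thermalization [17]. Finally we eliminate the distant levels.

**(I)** – *Preliminary bounds.* Let $J_\eta=\sum_{j\ge0,\,2^j\eta\le1}\operatorname{Im}G(E+i2^j\eta)$. A comparison of scalar functions gives
$$cJ_\eta\le R_\eta^2\le C(1+\|H\|)J_\eta,\tag{7}$$
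and $\|H\|\prec1$ by the matrix Bernstein inequality. Condition (A) and the monotonicity of $\eta\operatorname{Im}G$ then give, for $1/N\le\eta\le1$,
$$(R_\eta^2)_{xx}\prec1,\qquad\|R_\eta^2\|_2^2\prec N/\eta.\tag{8}$$
They also show that $\prec N\eta$ levels lie within $\eta$ of $E$, and that $|\psi_i(x)|^2\prec1/N$ for levels within $\nu$ of $E$. Write $R=R_{1/N}$. Since $R^2\le N\eta R_\eta^2$, condition (C) gives $\|RVR\|_2\prec1$.

We shall use one deterministic estimate twice. Let $\mathsf T=\Phi+A$, where $\Phi$ is unitary and commutes with an orthogonal projection $\Pi$. For $0<\epsilon\le1$,
$$\|\Pi^\perp A\Pi^\perp\|\le\tfrac12,\quad-\operatorname{Im}\mathsf T\ge\epsilon\Pi\quad\Longrightarrow\quad\|\mathsf T^{-1}\|\le C(1+\|A\|)^2/\epsilon.\tag{9}$$
Indeed, $\epsilon\|\Pi v\|^2\le\|v\|\|\mathsf Tv\|$ and $\|\Pi^\perp v\|\le2\|\mathsf Tv\|+2\|A\|\|\Pi v\|$ for every $v$.

**(II)** – *Products of resolvents.* Fix a small rational $\tau>0$ and put $t=N^{\tau-1}$. Let $Y$ be an independent GOE or GUE matrix with off-diagonal variance $1/N$, and set
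$$H_\theta=H\cos\theta+Y\sin\theta,\qquad\dot H=\partial_\theta H_\theta,\qquad0\le\theta\le\theta_*,\quad\sin^2\theta_*=t.$$
Consider resolvents $\hat G=(H_\theta+UV-z)^{-1}$ with $U$ bounded, $|\operatorname{Re}z-E|\le t$ and $N^{-1-\tau}\le|\operatorname{Im}z|\le1$. A *chain* is a product of at most ten of these, with one of $V$, $1/N$, $\dot H/\sqrt N$ or $|x\rangle\langle y|$ between consecutive factors. Constants $C$ in exponents are absolute.

Conditionally on $H$, the standard Gaussian norm bounds give
$$\|RYR\|_2\prec N^{-1/2}\operatorname{tr}R^2\prec\sqrt N,\qquad\|R_\eta YR_\eta\|\prec N^{-1/2}\|R_\eta\|\|R_\eta\|_2\prec\eta^{-1/2}.$$
Take $\operatorname{Im}z>0$, $\eta=\max(\operatorname{Im}z,1/N)$ and $\eta_1=N^{2\tau-1}$. Write $H_\theta+UV-z=H-E-i\eta+D$. By these bounds, (8) and (C),
$$\|RDR\|_2\prec N^\tau,\qquad\|R_{\eta_1}DR_{\eta_1}\|\prec N^{-\nu\tau}.$$
Apply (9) to $\mathsf T=R_\eta(H_\theta+UV-z)R_\eta$, with $A=R_\eta DR_\eta$, $\epsilon=N^{-3\tau}/2$, and $\Pi$ the projection on $|\lambda_i-E|\le\eta_1$. Since $\mathsf T^{-1}-\Phi^{-1}=-\Phi^{-1}A\mathsf T^{-1}$, we obtain
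$$\hat G=G(E+i\eta)+RMR,\qquad\|M\|_2\prec N^{6\tau}.\tag{10}$$

Each insertion $D'$ satisfies $\|RD'R\|_2\prec N^\tau$. Hence a chain with two or more resolvents is $RMR$ with $\|M\|_2\prec N^{C\tau}$, and all chains have entries $\prec N^{C\tau}$. This bound holds uniformly when one pair $H_{xy},H_{yx}$ is multiplied by a number in $[0,1]$, because $RDR$ then changes by $\prec N^{-\nu/2}$.

We claim that, for two chains $X,X'$ and $c_0=\nu^2/64$,
$$\mathbb E\Big|\sum_{x,y}(s_{xy}-\tfrac1N)X_{xx}X'_{yy}\Big|+\mathbb E\Big|\sum_{x,y}(s_{xy}-\tfrac1N)X_{xy}X'_{yx}\Big|\le N^{1-c_0+C\tau}.\tag{11}$$
In (10), raise $\eta$ to $\max(\eta,N^{\nu/64-1})$. By the resolvent identity, this adds to $M$ a matrix of norm at most 2 and Hilbert–Schmidt norm $\prec N^{\nu/64}$. Now let $\Pi$ project on $|\lambda_i-E|\le N^{\nu/8-1}$. By (A), each chain is a sum of four pieces, all with entries $\prec N^{C\tau}$.

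The first piece is a bounded scalar. It drops out of the first sum and contributes $\prec N^{1-\nu+C\tau}$ to the second. The second piece has entries $\prec N^{-c_0}$, which suffices. The third is $RMR-\Pi RMR\Pi$, with trace norm at most
$$2\|R\Pi^\perp\|_4\|M\|_2\|R\|_4\prec N^{1-\nu/64+C\tau}.$$
This suffices because $\sum_{x,y}(s_{xy}+1/N)(|X_{xx}|+|X_{xy}|)\le4\|X\|_1$ for any matrix $X$.

It remains to take the fourth piece, $\Pi RMR\Pi$, from both chains. An expansion in eigenvectors gives $\prec N^{\nu/2}$ terms with coefficients $\prec N^{2+C\tau}$. In each term the sum over $x$ is at most $q_y/N$, and the two eigenvector components at $y$ give a factor $\prec1/N$. Finally, $q_y\prec1$ and (B) give $\mathbb Eq_y\prec N^{-\nu}$. This proves (11).

**(III)** – *Adding the Gaussian matrix.* An *observable* is a combination, with bounded coefficients, of at most $N^\tau$ terms $X_{xy}$, $N^{-1}\operatorname{tr}X$ or $\operatorname{tr}XV$. Here $X$ is a chain of at most four resolvents without $\dot H$. Let $F$ be a function of finitely many observables whose first three derivatives are bounded by $N^\tau$, or let $F=|g-m|^2$. Write $H_*=H_{\theta_*}$. For $\tau$ small enough,
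$$|\mathbb EF(H_*)-\mathbb EF(H)|\le N^{-\tau}.\tag{12}$$

Indeed, $\partial_\theta\mathbb EF$ is a sum of terms $\mathbb E[F'\operatorname{tr}\dot HX]$, with $F'$ a first derivative of $F$ and $X$ a chain. Insert $\dot H=Y\cos\theta-H\sin\theta$ and integrate by parts in each entry. For $Y$ this is exact. For $H$, Taylor's formula and the uniform bound in (II) give a total error at most
$$\theta N^{C\tau}\sum_{x,y}s_{xy}^{3/2}\le\theta N^{1-\nu/2+C\tau}.$$
Diagonal entries contribute at most $\theta N^{1-\nu+C\tau}$. Exceptional events are negligible because $\|\hat G\|\le N^2$.

The remaining terms from $Y$ and $H$ have the same form, and their weights add to $\sin\theta\cos\theta\,(1/N-s_{xy})$. A derivative of $X$ produces the first sum in (11), and a derivative of $F'$ produces the second. For $\beta=1$ there are also sums of the second kind with a transposed chain, which is again a chain. Hence $|\partial_\theta\mathbb EF|\le\theta N^{1-c_0+C\tau}$, and integration gives (12).

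Put $K=N^{\tau/100}$. For $\hat G=(H_*-E-iK/N)^{-1}$ we also have
$$\mathbb E\operatorname{tr}(\dot H\operatorname{Im}\hat G)^2\le CN.\tag{13}$$
To see this, repeat the calculation for $\sqrt N\,\mathbb E\operatorname{tr}\dot HX$, with $X=\operatorname{Im}\hat G\,(\dot H/\sqrt N)\operatorname{Im}\hat G$. The terms already treated are at most $\sqrt N\theta_*N^{1-c_0+C\tau}\le N$, for $\tau$ small enough. The only new term comes from differentiating the inner $\dot H$. It is at most
$$C\sum_{x,y}(1/N+ts_{xy})\,\mathbb E\operatorname{Im}\hat G_{xx}\operatorname{Im}\hat G_{yy},$$
which is $O(N)$ by (A) and by (12) with $F=|g-m|^2$.

**(IV)** – *The levels.* Let $\ell_i=N(\lambda_i(H_*)-E)$. We use the theorem of Landon, Sosoe and Yau [18, Theorem 2.2]. It applies to a deterministic matrix of polynomially bounded norm for which $\operatorname{Im}g$ is bounded above and below when $|\operatorname{Re}z-E|\le c$ and $N^{\tau/2-1}\le\operatorname{Im}z\le10$. It states that, after adding $\sqrt tY$, the correlation functions at $E$, scaled by the density of the free convolution, have the Gaussian-ensemble limit.

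By (A), the hypothesis holds for $H\cos\theta_*$ with probability tending to one. The equation $m_{\rm fc}=g(E+tm_{\rm fc})$ for the free convolution shows that its density tends to $\rho$. So the $\ell_i$ converge in law to the points in (2).

We also need that
$$\sup_{1\le y\le K}y^{-9/10}\big|\#\{i:0\le\pm\ell_i\le y\}-\rho y\big|\quad\text{is tight.}\tag{14}$$
Take $z=E+(y+ik)/N$ with $|y|\le K$ and $1\le k\le K$. For the matrix $H$, put $D=1+zg+g^2=N^{-1}\operatorname{tr}HG+g^2$. Integration by parts and (11), as in (III), give
$$\mathbb E|D|^2=-\delta_{\beta1}\mathbb E\Big[\bar D\,\frac{\operatorname{tr}G^2}{N^2}\Big]-\frac2\beta\mathbb E\Big[\overline{(z+2g)}\,\frac{\operatorname{tr}GG^{*2}}{N^3}\Big]+O(N^{-\tau}).$$
The two normalized traces are at most $\operatorname{Im}g/k$ and $\operatorname{Im}g/k^2$. As $|g|^2\le C(1+|D|)$, we get $\mathbb E|D|^2\le Ck^{-1}(1+\mathbb E|D|^2)$. Also $D=(g-m(z))(g-1/m(z))$, and the second factor has imaginary part bounded below. Thus, for $k$ above a constant,
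$$\mathbb E|g-m|^2\le C/k.\tag{15}$$
By (12), the same holds for $H_*$.

Smooth the indicator of $[0,y]$ by the Poisson kernel of width $k=\sqrt y$. By (15), the smoothed count is $\rho y+O(y^{3/4})$ in $L^1$. The smoothing error at a point $\ell$ is at most
$$C\sum_{b\in\{0,y\}}\ \sum_{k'=2^jk\le y}\frac{kk'}{(\ell-b)^2+k'^2},$$
and its sum over the levels has mean $O(k\log y)$. Markov's inequality at $y=j^{10}$ gives a bound summable in $j$. Monotonicity between these points proves (14).

**(V)** – *Random rotation of the eigenvectors.* Here and in (VI), $G$ and $g$ refer to $H_*$. Put $R_*=|H_*-E-iK/N|^{-1/2}$, and let $\iota:\mathbb C^\Lambda\to\mathbb C^N$ embed the contact sites. With probability $1-O(K^{-10})$,
$$\|R_*VR_*\|_2+\|R_*\iota\|\le K^{\nu/10},\quad\|R_*VR_*\|_4\le K^{-9\nu/10},\quad\operatorname{Im}g(E+iK/N)\le2,\tag{16}$$
and, at $z_0=E+iK^{1/4}/N$,
$$\big(\iota^*G\iota,\ \operatorname{tr}GV,\ \operatorname{tr}GVGV,\ \operatorname{tr}GVG^*V\big)=(m,0,A_1,A_2)+O(K^{-\nu/5}).\tag{17}$$
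These follow from (A), (C) and (12) with smooth cutoffs $F$. For the norms, (7) lets us use the observables $\operatorname{tr}(J_{K/N}V)^p$, $p=2,4$, and $(J_{K/N})_{aa}$.

Let $n$ be the number of levels with $|\ell_i|\le K$, and let $\mathsf L$ now be their diagonal matrix. Let $\Psi$ be the $N\times n$ matrix of their eigenvectors, with random signs or phases. Replace $\Psi$ by $\Psi O$, with $O$ an independent Haar orthogonal or unitary matrix, and call the resulting Hamiltonian $H_*^O$. We claim that, in total variation,
$$d_{\rm TV}(H_*,H_*^O)\le CK^{-10}.\tag{18}$$

Given $H$, the density of $H_*$ is proportional to $\exp[-\beta N\operatorname{tr}(H_*-H\cos\theta_*)^2/4t]$. Condition also on all eigenvalues and on the eigenvectors outside the window. The remaining law on the orbit $\{\Psi O\}$ has a Haar density proportional to
$$\exp\Big[\frac{\beta\cos\theta_*}{2t}\operatorname{tr}(\Psi^*H\Psi\,O\mathsf LO^*)\Big],\qquad\Psi^*H\Psi=(E+\mathsf L/N)\cos\theta_*-\sqrt t\,\Psi^*\dot H\Psi.$$
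The term containing $E$ does not depend on $O$. By (16), $n\le4K$, so $\|\mathsf L\|_2\le2K^{3/2}$. By (13), $\|\Psi^*\dot H\Psi\|_2^2\le K^{12}/N$ with probability $1-O(K^{-10})$. On these events the exponent varies over the whole orbit by at most
$$CK^3/(Nt)+CK^{15/2}/\sqrt{Nt}\le CK^{-40}.$$
This proves (18).

**(VI)** – *Reduction to the window.* Limits in this step are in probability. By (14), $n/K\to2\rho$. Put
$$Q=\Psi\Psi^*,\quad\Gamma_0=(1-Q)(H_*-E)^{-1},\quad\zeta=\sqrt N\Psi^*\iota,\quad\Theta=N\Psi^*V\Psi,$$
$$v_n=\frac{\operatorname{tr}\Theta}n,\qquad\sigma_n^2=\frac{\|\Theta-v_n\|_2^2}{n^2},\qquad\mu_n=\frac Nn\operatorname{tr}QV\Gamma_0V.$$

On (16), no rotation changes the quantities in (17) by more than $CK^2$. Therefore (18) shows that their averages over $O$ also converge to $(m,0,A_1,A_2)$.

We compute these averages. Outside the window, $G(z_0)$ equals $\Gamma_0+R_*MR_*$ with $\|M\|_2\le CK^{-1/4}$. By (14),
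$$m_n:=\operatorname{tr}(\mathsf L-iK^{1/4})^{-1}\to i\pi\rho,\qquad\|(\mathsf L-iK^{1/4})^{-1}\|_2\to0.$$
The part of $G(z_0)$ inside the window has average $Nm_nQ/n$. The off-diagonal entries of $O^*\Theta O$ have mean square $\sigma_n^2(1+O(1/n))$, and the diagonal entries have mean square $O(\sigma_n^2+v_n^2)$. Up to $o(1)$, the first two averages are thus
$$m_n\zeta^*\zeta/n+\iota^*\Gamma_0\iota\qquad\text{and}\qquad m_nv_n+\operatorname{tr}\Gamma_0V.$$
The last two, with $m_n'=m_n$ and $m_n'=\bar m_n$ respectively, are
$$m_nm_n'\sigma_n^2+(m_n+m_n')\mu_n+\operatorname{tr}(\Gamma_0V)^2+o(1+\sigma_n^2+v_n^2).$$
Separate real and imaginary parts, and subtract the last two expressions. This gives
$$\zeta^*\zeta/n\to1,\quad\iota^*\Gamma_0\iota\to\operatorname{Re}m,\quad v_n\to0,\quad\sigma_n\to\sigma,\quad\mu_n\to\mu.\tag{19}$$

Now take $z$ as in (3), with $\operatorname{Im}\omega>0$. Let $\Gamma$ be the inverse of $H_*+UV-z$ compressed to the range of $1-Q$. A Neumann series and (16) give $\Gamma=\Gamma_0+R_*MR_*$ with $\|M\|\le CK^{-9\nu/10}$. The Schur complement formula reads
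$$(H_*^O+UV-z)^{-1}=\Gamma+N(1-U\Gamma V)\Psi O\,[\mathsf L-\omega+O^*\Sigma O]^{-1}O^*\Psi^*(1-UV\Gamma),\tag{20}$$
where
$$\Sigma=U\Theta-U^2(N\Psi^*V\Gamma V\Psi-\mu),\qquad\operatorname{Im}\Sigma\le0.$$

Since $\|R_*^{-1}\Psi\|^2\le2K/N$, we have $\|\Theta\|_4\le CK^{1-9\nu/10}$ and $\|N\Psi^*V\Gamma V\Psi\|_2\le CK^{1-9\nu/5}$. The trace of the latter matrix is $n\mu_n+O(K^{1-7\nu/10})$. Hence
$$\|\Sigma\|_4\le CnK^{-\nu/2},\qquad\|\Sigma-U\Theta\|_2+|\operatorname{tr}\Sigma|=o(n).\tag{21}$$
In the same way, $\|\Gamma\|_2/N$, $\|\Gamma V\Psi\|$ and $\|\Psi^*V\Gamma\|$ tend to zero, and $\iota^*\Gamma\iota\to\operatorname{Re}m$. The amplitudes
$$\zeta_1=\sqrt N\Psi^*(1-UV\Gamma^*)\iota,\qquad\zeta_2=\sqrt N\Psi^*(1-UV\Gamma)\iota$$
both equal $\zeta+o(\sqrt n)$ in norm.

**(VII)** – *Passage to the limit.* Condition on $H_*$ and $\Psi$, on an event of probability close to one where (21) holds and the quantities in (14) and (19) are bounded. Consider the matrix, indexed by channels and levels,
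$$Z=\begin{pmatrix}0&\zeta_1^*O\\O^*\zeta_2&O^*\Sigma O\end{pmatrix}.$$
Its law is invariant under permutations of the levels. The Haar moment bound $\mathbb E|(O^*AO)_{ij}|^4\le C(|\operatorname{tr}A|+\|A\|_2)^4/n^4$ and its analogue for vectors give $\mathbb E|Z_{ij}|^4\le C$. Expanding $\|O^*\Sigma O\|_4^4$ and using (21) gives, for four distinct levels,
$$|\mathbb EZ_{ij}\bar Z_{i'j}Z_{i'j'}\bar Z_{ij'}|\le CK^{-2\nu}.$$
The Gaussian array in (2) has the same properties with $K=\infty$, and its levels inherit (14).

Let $\mathcal G_k=[\mathsf L-\omega+O^*\Sigma O]_k^{-1}$, extended by zero, and $\mathcal K_k=\zeta_1^*O\mathcal G_kO^*\zeta_2$. Put $\gamma=\nu/100$. We claim that, for large $k$ and $k<k'\le\min(2k,K)$,
$$\mathbb P\big(\|\mathcal K_{k'}-\mathcal K_k\|+\|\mathcal G_{k'}-\mathcal G_k\|_2>k^{-\gamma}\big)\le Ck^{-\gamma/2}.\tag{22}$$

Discard the levels beyond $k'$. Let $\Omega$ be diagonal, equal to 1 on channels and to $(1+\ell_i^2)^{-1/4}$ on levels. Put $\tilde Z=\Omega Z\Omega$, and let $\tilde Z_{>l}$ be its restriction to the levels $|\ell_i|>l$. The moment bounds and (14) give
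$$\mathbb E\|\tilde Z\|_2^2\le C\log^2k,\qquad\mathbb E\|\tilde Z_{>l}\|_4^4\le C(K^{-2\nu}+l^{-1})\log^4k.$$
Let $D$ be $\mathsf L^{-1}$ restricted to the shell $k<|\ell_i|\le k'$. For indices $i,j$ outside the shell, permutation invariance and (14) give
$$\mathbb E|(ZDZ)_{ij}|^2\le C\big(|\operatorname{tr}D|^2+\operatorname{tr}D^2\big)\le Ck^{-1/5}.$$
Thus, with probability $1-O(k^{-\gamma/2})$,
$$\|\tilde Z\|\le k^\gamma,\qquad\|\tilde Z_{>k^\gamma}\|\le\tfrac14,\qquad\|\tilde Z_{>k}\|+\|\Omega ZDZ\Omega\|\le k^{-25\gamma},$$
where the last matrix is restricted to indices outside the shell.

Apply (9) with $\Phi=\Omega(\mathsf L-i)\Omega$ and with $\Pi$ the projection on $|\ell_i|\le k^\gamma$. It gives $\|\Omega^{-1}\mathcal G_k\Omega^{-1}\|\le Ck^{3\gamma}$. The inverse of the shell block is $D+\Omega M\Omega$ with $\|M\|\le Ck^{-25\gamma}$. Eliminating the shell by a Schur complement therefore changes $\tilde Z$ by $O(k^{-23\gamma})$.

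It follows that $\mathcal K_k$ changes by $O(k^{-15\gamma})$. Since $\|\Omega\|_4\le C$, the inner block of the resolvent changes by $O(k^{-17\gamma})$ in Hilbert–Schmidt norm. Its other blocks are $O(k^{5\gamma-1/4})$ in that norm, because $\|\Omega_{>k}\|_4\le Ck^{-1/4}$. This proves (22).

Summing (22) over dyadic scales shows that the limits (2) exist. It also reduces the problem to fixed $k$, uniformly in $N$.

For fixed $k$ we use the classical argument for corners of invariant matrices [19]. A fixed set of columns of $O$ has the law of $\Xi(\Xi^*\Xi)^{-1/2}$, with $\Xi$ standard Gaussian and $\Xi^*\Xi/n\to1$. By (VI) and the Haar moment bound, we may replace $\zeta_1,\zeta_2$ by $\zeta$, and $\Sigma$ by $U\Theta$. We may further compress $\Theta$ to the orthogonal complement of the range of $\zeta$, a change of bounded rank and norm $o(n)$.

Then $\Xi^*\zeta/\sqrt n$ and $\Xi^*\Theta\Xi/n$ are independent. The first converges to $\xi$ by (19). In an eigenbasis of $\Theta$, the second is a sum of independent terms. It converges to $\sigma\mathcal V$ by Lyapunov's theorem, since $\|\Theta\|/n\to0$.

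Equations (20), (18) and (12) now give, for $\hat G=(H+UV-z)^{-1}$ and a second such resolvent $\hat G'$,
$$\iota^*\hat G\iota\to\operatorname{Re}m+\mathcal K(\omega,\sigma U),\qquad
N^{-2}\operatorname{tr}\hat G\hat G'^*\to\operatorname{tr}\mathcal G(\omega,\sigma U)\mathcal G(\omega',\sigma U')^*.\tag{23}$$
The convergence is joint in law for finitely many arguments with $\operatorname{Im}\omega>0$.

To reach real $\omega$, apply (23) to the GOE or GUE with $V=H'/\sqrt N$, as (VIII) permits. Averaged over $V$, the matrix $H+UV$ is a rescaled Gaussian ensemble. So $\mathbb E\operatorname{Im}g\to\pi\rho$, and the second moment of $\operatorname{Im}g$ is bounded by (15) and monotonicity. Hence, for every $u$,
$$\mathbb E\|\mathcal G(\omega,u)\|_2^2=\pi\rho/\operatorname{Im}\omega.\tag{24}$$

Return to general $H$, and let $\omega$ be real and $\epsilon<1$. A level of $H+UV$ within $\epsilon/N$ of $z$ forces $N^{-2}\|\hat G\|_2^2\ge1/(2\epsilon^2)$ at $\omega+i\epsilon$. By (23) and (24), this has limiting probability at most $2\pi\rho\epsilon$. If there is no such level, moving from $\omega$ to $\omega+i\epsilon'$ changes $\iota^*\hat G\iota$ by at most
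$$2\epsilon'\epsilon^{-2}\operatorname{tr}\operatorname{Im}(\iota^*\hat G\iota)\big|_{\omega+i},$$
and the last factor is tight. Let $\epsilon'\to0$ and then $\epsilon\to0$. This extends the first limit in (23) to real $\omega$.

Finally, (1) is the expression in (4) with $\mathsf K=\kappa^{1/2}\iota^*\hat G\iota\,\kappa^{1/2}$. This expression is continuous on $\operatorname{Im}\mathsf K\ge0$, which proves Theorem 1. ∎

**(VIII)** – *Verification of the conditions.* We may decrease $\nu$ whenever necessary. For the Wegner model with $w\ge N^{\epsilon_0}$, Theorem 2.3 of Ref. 12 ($d=2$) and Theorem 2.3 of Ref. 13 ($d\ge3$) give
$$\max_{x,y}|G_{xy}-m(z)\delta_{xy}|^2\prec w^{-1}+(N\eta)^{-1}$$
in the bulk, for $N^{\epsilon-1}\le\eta=\operatorname{Im}z\le1$. This implies (A). Condition (B) follows from
$$\max_B\mathbb P\Big(\max_{i,j}|N\langle\psi_i,P_B\psi_j\rangle-\delta_{ij}|\ge N^{-\nu}\Big)\le N^{-\nu},\tag{25}$$
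where the levels are within $N^{\nu-1}$ of $E$. For $d=2$, (25) is Theorem 2.4 of Ref. 12.

For $d\ge3$ we derive it from the quantum diffusion theorem [13, Theorem 2.4]. With $\hat s$ the transition matrix between blocks, and $(G',r)=(G,m(z)^2)$ or $(G^*,|m(z)|^2)$, that theorem gives
$$\operatorname{tr}GP_BG'P_{B'}-\frac1w\Big(\frac r{1-r\hat s}\Big)_{BB'}\prec\Big(\frac1w+\frac1{N\eta}\Big)^{6/5}.$$
The nonzero Fourier modes contribute $O(1/w)$ to the deterministic term, since $|p|^{-2}$ is integrable at the origin. The zero mode drops out when $P_B$ is replaced by $P_B-1/N$. Taking $N\eta=K_1=N^{\epsilon_0/4}$ in $\operatorname{tr}[\operatorname{Im}G\,(P_B-1/N)]^2$, we find
$$\sum_{|\lambda_i-E|,|\lambda_j-E|\le\eta}|N\langle\psi_i,P_B\psi_j\rangle-\delta_{ij}|^2\prec K_1^{4/5}.$$
Divide the window into about $K_1^{9/10}$ equal intervals. In one of them the expected sum is $\prec K_1^{-1/10}$.

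A shift $H\to H-y$ moves that interval to $E$ and leaves the eigenvectors unchanged. Since $\sum_xs_{xx}^{-1}\le CN^{2-\epsilon_0}$, the Gaussian density satisfies
$$\log\frac{d\,\mathrm{Law}(H-y)}{d\,\mathrm{Law}(H)}\prec N^{-\epsilon_0/4}\qquad\text{for }|y|\le K_1/N.\tag{26}$$
Markov's inequality and (26) prove (25).

We turn to (C) in case (a). By (7) and (A),
$$\|R_\eta P_BR_\eta\|_2^2\prec w^{-2}\sum_{x,y\in B}|(J_\eta)_{xy}|^2\prec(N\eta)^{-\nu}.\tag{27}$$
The law of $H$ is invariant under block-diagonal unitaries. We may therefore replace $V$ by $\tilde V=OVO^*$, where $O$ now has independent Haar blocks, and condition on $H$.

Realize $O$ by the polar decomposition of a block-diagonal matrix $X$ with independent complex Gaussian entries of variance $1/w$. Because the diagonal blocks of $V$ are traceless, $\tilde V=\mathbb E[XV'X^*\mid O]$. Here $V'$ is $V$ with its block-diagonal and off-diagonal parts multiplied by two bounded constants.

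By Jensen's inequality and Gaussian decoupling, the moments of $\|R_\eta\tilde VR_\eta\|_p$ are bounded, up to constants, by those of $\|R_\eta XV'X'^*R_\eta\|_p$, with $X'$ an independent copy of $X$. All moments of the norm of a Gaussian chaos are comparable, so it suffices to compute the $p$th moment for $p=2,4$.

For $A=X^*R_\eta^2X$, Wick's rule gives
$$\mathbb EA_{ij}=\delta_{ij}r_i,\qquad\mathbb EA_{ij}A_{kl}=\delta_{ij}\delta_{kl}r_ir_k+\delta_{il}\delta_{jk}r_{ij}.$$
Here $r_i=\operatorname{tr}R_\eta^2P_B\prec1$ and $r_{ij}=\operatorname{tr}R_\eta^2P_BR_\eta^2P_{B'}\prec(N\eta)^{-\nu}$, for $i\in B$ and $j\in B'$. With $A'$ built from $X'$, it follows that
$$\mathbb E\operatorname{tr}AV'A'V'\prec\|V\|_2^2,\qquad\mathbb E\operatorname{tr}(AV'A'V')^2\prec\|V\|_4^4+(N\eta)^{-\nu}\|V\|_2^4.$$
By (5), these give the two norm bounds in (C). The same comparison gives $\|R_\eta\tilde V\|_2=\|R_\eta OV\|_2\prec1$.

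The Haar mean of $\operatorname{tr}G\tilde V$ is zero. For $G'=G$ or $G^*$, the mean of $\operatorname{tr}G\tilde VG'\tilde V$ is
$$\sum_{B,B'}\|V_{BB'}\|_2^2\operatorname{tr}(GP_B)\operatorname{tr}(G'P_{B'})$$
up to an error $\prec1/w$. By (A), this is $m^2$ or $|m|^2=1$ with the required accuracy.

For the fluctuations we use $\|f-\mathbb Ef\|_{L^p}\le C_pw^{-1/2}\|\nabla f\|_{L^p}$, a consequence of the logarithmic Sobolev inequality on products of unitary groups [20]. For each of the three traces, the gradient is the block-diagonal part of a commutator $[\tilde V,R_\eta MR_\eta]$ with $\|M\|\prec1$. Therefore
$$w^{-1}|\nabla f|^2\prec\|R_\eta\tilde V\|_2^2\max_B\|R_\eta P_BR_\eta\|\prec(N\eta)^{-\nu/2}.$$
This completes case (a).

In case (b), condition on $H$. Then $R_\eta VR_\eta$ is a sum of independent centred matrices. By (8), its total Hilbert–Schmidt variance is $\prec1$, its matrix variance has norm $\prec(N\eta)^{-1}$, and each summand has norm $\prec N^{-1/2}$. The Marcinkiewicz–Zygmund and matrix Bernstein inequalities give $\|R_\eta VR_\eta\|_2\prec1$ and $\|R_\eta VR_\eta\|\prec(N\eta)^{-1/2}$. Interpolation gives the bound on the 4-norm.

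The large deviation bounds for linear and quadratic forms [21] give
$$|\operatorname{tr}GV|^2\prec N^{-1}\sum_{x,y}s_{xy}|G_{xy}|^2\prec(N\eta)^{-\nu},$$
$$|\operatorname{tr}GVG'V-\mathbb E_V\operatorname{tr}GVG'V|^2\prec N^{-2}\|G\|_2^2\max_{x,y}|G_{xy}|^2\prec(N\eta)^{-1}.$$
The mean is $N^{-1}\sum s_{xy}G_{xx}G'_{yy}$ up to an error $\prec(N\eta)^{-\nu}$, and (A) evaluates it. Markov's inequality and the Borel–Cantelli lemma then give (C) for almost every $V$. This proves Theorem 2. ∎

For the GOE and GUE, (A) is the local semicircle law [21] and $q_y=0$. For the matrices of Ref. 11 with bandwidth $W$, Theorem 3.3 there bounds the error in (A) by $\min(N\eta,W\sqrt\eta)^{-1/2}$, and Corollary 3.5 gives $q_y\prec\sqrt N/W$.

**(IX)** – *Extended leads.* Now $E=0$, $\pi\rho=1$ and $\mu=0$. Write $\kappa=\kappa_L+\kappa_R$, $\alpha_c=\operatorname{tr}\kappa_c=T^c/4$ and $\alpha=\alpha_L+\alpha_R$.

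We first show that the leads act as uniform absorption. Let $\Pi$ project on the levels in (25). That estimate gives $\mathbb E\|\Pi R(P_B-1/N)R\Pi\|_2\prec N^{-\nu}$. By (27),
$$\|\Pi^\perp RP_BR\|_2^2\le\|\Pi^\perp RP_BR\Pi^\perp\|_2\|RP_BR\|_2\prec N^{-\nu^2/2}.$$
Both $\kappa_c/\alpha_c$ and $1/N$ are averages of the $P_B$. So $\mathbb E\|R(\kappa_c-\alpha_c/N)R\|_2$ is bounded by a negative power of $N$.

Put $\tilde G_U=(H+UV-i\kappa)^{-1}$ and $\hat G_U=(H+UV-i\alpha/N)^{-1}$. As $\tau$ in (10) is arbitrarily small, $\|R^{-1}\hat G_UR^{-1}\|\prec1$. A Neumann series thus allows us to replace $\kappa_c$ by $\alpha_c/N$ in the sum defining $\chi$, with an error tending to zero in probability. By (23),
$$4\sum_{c\ne c'}\operatorname{tr}\kappa_c\tilde G_0\kappa_{c'}\tilde G_U^*\to8\alpha_L\alpha_R\operatorname{tr}\mathcal G(i\alpha,0)\mathcal G(i\alpha,U)^*\quad\text{in law.}\tag{28}$$

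To take expectations, consider
$$h_U(z)=\operatorname{Im}\operatorname{tr}\kappa(H+UV-z-i\kappa)^{-1}=\tfrac12\operatorname{Re}\operatorname{tr}(1-S).$$
It is harmonic in the upper half-plane and takes values in $[0,N]$. Moreover $h_U(0)=\operatorname{tr}\kappa\tilde G_U\kappa\tilde G_U^*$, so the left side of (28) is bounded in modulus by $2h_0(0)+2h_U(0)$. As above, $h_U(0)$ converges in law to $\alpha^2\|\mathcal G(i\alpha,U)\|_2^2$, whose mean is $\alpha$ by (24).

By (26), $\mathbb Eh_U(0)\le(1+o(1))\mathbb Eh_U(y)+o(1)$ uniformly for $|y|\le K_1/N$. Average over $y$ with the Poisson kernel of width $\eta=N^{\epsilon-1}$, where $\epsilon<\min(\nu,\epsilon_0/4)$ is rational. This gives
$$\limsup\mathbb Eh_U(0)\le\lim\mathbb Eh_U(i\eta)=\alpha.$$
The last equality follows from (A), since $\|R_\eta(UV-i\kappa)R_\eta\|$ is polynomially small by (C) and (27). The nonnegative variables $h_U(0)$ are therefore uniformly integrable, and the expectations in (28) converge.

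It remains to show that
$$\mathbb E\operatorname{tr}\mathcal G(i\alpha,0)\mathcal G(i\alpha,U)^*=I_2(2\alpha,U/\sqrt2).\tag{29}$$
This Gaussian average is known from supersymmetry [4,5]. We prove it using the relation between fidelity and level correlations [22]. For $U=0$ both sides equal $1/\alpha$, so let $U\ne0$.

As in (24), we may compute the limit with $H$ and $H'=\sqrt NV$ independent GUE matrices. With $r=(1+U^2/N)^{-1/2}$, the matrix $H_1=r(H+UV)$ is a GUE matrix having correlation $r$ with $H$. Let $p_j$ be the orthonormal polynomials of the Gaussian law of variance $1/N$, and $f_{jk}$ the matrix elements of a function $f$ in this basis. The determinantal law of two coupled matrices [23] gives
$$\operatorname{Cov}\big(\operatorname{tr}f(H),\operatorname{tr}\tilde f(H_1)\big)=\sum_{j<N\le k}r^{k-j}f_{jk}\tilde f_{jk}.$$
By Gaussian integration by parts, the $r$-derivative of the left side is $N^{-1}\mathbb E\operatorname{tr}f'(H)\tilde f'(H_1)$. After differentiating, choose $f=\log(\lambda-i\alpha/N)$ and $\tilde f=\log(\lambda+ir\alpha/N)$. Then
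$$N^{-2}\mathbb E\operatorname{tr}\hat G_0\hat G_U^*=\frac1N\sum_{j<N\le k}(k-j)r^{k-j}f_{jk}\tilde f_{jk}.\tag{30}$$

Put $\lambda_1=\sqrt{k/N}$, $\lambda_2=\sqrt{j/N}$ and $\delta=\alpha/\sqrt N$. The Hermite equation gives $(k-j)f_{jk}=\lambda_1f'_{j,k-1}-\lambda_2f'_{j-1,k}$. For $j\le k$, orthogonality gives $f'_{jk}=p_j(i\alpha/N)f'_{0k}$. The integral representations of these two factors yield
$$f'_{jk}=i^{1+j-k}\sqrt{\frac N{2\pi}}\,e^{-\delta^2/2}\big[c_j(-\delta)+(-1)^jc_j(\delta)\big]c_k(\delta),\qquad c_k(\delta)=\frac1{\sqrt{k!}}\int_0^\infty v^ke^{-v^2/2-\delta v}dv.$$
For $k$ of order $N$, Laplace's method gives $c_k(\pm\delta)\sim(\pi/2k)^{1/4}e^{\mp\delta\sqrt k}$. Hence, locally uniformly in $\lambda_1,\lambda_2>0$,
$$(k-j)f_{jk}=-i^{j-k}\,\frac{(\lambda_1+\lambda_2)e^{-\alpha(\lambda_1-\lambda_2)}+(-1)^j(\lambda_1-\lambda_2)e^{-\alpha(\lambda_1+\lambda_2)}}{2\sqrt{\lambda_1\lambda_2}}+o(1),$$
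and $\tilde f_{jk}$ has the conjugate asymptotics.

We also have $c_k(\delta)\le C(k+1)^{-1/4}$ for all $k$, and $c_j(-\delta)\le C(j+1)^{-1/4}$ for $j\le N$. Thus (30) is a Riemann sum in $(j/N,k/N)$ with the integrable majorant $C\lambda_1\lambda_2^{-1}(\lambda_1^2-\lambda_2^2)^{-1}e^{-c\lambda_1^2}$.

The cross terms alternate with $j$ and cancel in the limit. The two squared terms give the parts $\lambda_2>0$ and $\lambda_2<0$ of the integral in (6). This proves (29). Since $2\alpha=x$ and $8\alpha_L\alpha_R=xT$, Theorem 3 follows. ∎

At $U=0$, Eq. (6) gives $\chi=2T$, the series addition of the two contacts. At large $U$ it gives the tail $2xT/U^2$. Neither depends on the dimension, on the position of the leads, or on which perturbation in the class (5) is applied.

Three cases remain outside our unconditional results. A slowly varying gate potential has nonzero block traces. We expect diffusion to enhance its $\sigma$, which Theorem 1 allows, but we have not verified (C) for it. For real symmetric models in $d\ge2$, our conclusion is conditional on (A) and (B). The Anderson model with one orbital per site does not satisfy our assumptions on $H$, although recent results at weak disorder [24] make it a natural next case.

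In conclusion, conditions (A)–(C) imply that the whole parametric law of the S-matrix is universal, for finitely many point contacts of any strength and for both $\beta=1$ and $\beta=2$. They hold for the unitary Wegner model in every dimension $d\ge2$, with $N^{\epsilon_0}\le w\le N^{1-\epsilon_0}$ and any perturbation obeying (5). With extended weak leads at the band centre, the autocorrelator of that model converges to the function found by Macêdo.

---

[1] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[2] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[3] B. D. Simons and B. L. Altshuler, Phys. Rev. B **48**, 5422 (1993).

[4] A. M. S. Macêdo, Phys. Rev. E **50**, R659 (1994).

[5] H.-J. Stöckmann and R. Schäfer, New J. Phys. **6**, 199 (2004).

[6] B. Köber *et al.*, arXiv:1006.3478; T. Gorin and P. C. López Vázquez, arXiv:1211.3838.

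[7] G. Hackenbroich and H. A. Weidenmüller, arXiv:cond-mat/9412088.

[8] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017); G. Cipolloni, L. Erdős and D. Schröder, arXiv:2203.01861.

[9] L. Erdős, J. Henheik and O. Kolupaiev, arXiv:2410.08108; G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, arXiv:2410.10718.

[10] H.-T. Yau and J. Yin, arXiv:2501.01718.

[11] L. Erdős and V. Riabov, arXiv:2506.06441.

[12] S. Dubova, K. Yang, H.-T. Yau and J. Yin, arXiv:2503.07606.

[13] S. Dubova, F. Yang, H.-T. Yau and J. Yin, arXiv:2507.20274.

[14] C. Xu, F. Yang, H.-T. Yau and J. Yin, arXiv:2207.14533.

[15] M. Shcherbina and T. Shcherbina, *Finite-rank complex deformations of random band matrices: sigma-model approximation* (2021).

[16] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[17] L. Foini and J. Kurchan, Phys. Rev. E **99**, 042139 (2019).

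[18] B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

[19] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[20] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[21] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory* (AMS, 2017).

[22] H. Kohler *et al.*, Phys. Rev. Lett. **100**, 190404 (2008).

[23] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[24] *Delocalization and Bulk Universality for Finite-Volume Anderson Models at Weak Disorder*, arXiv:2612.36895.
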